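# Structured Linear Contextual Bandits: The Optimal Smoothed Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing adversarial contexts with Gaussian noise of variance $\sigma^2$ lets a bandit learner exploit structure in the unknown parameter through convex programming. For any atomic norm, Sivakumar, Wu and Banerjee give the regret bound $\tilde O(w\sqrt T/\sigma)$, where $w$ is the Gaussian width of the error set. We determine how far this can be improved when the number of arms is at most polylogarithmic. In dimension $p$, the best regret achievable in polynomial time for all efficiently computable norms is
$$\tilde\Theta\Big(\min\{\sqrt p,\ w+w^{2/3}\sigma^{-1/3}\}\sqrt T\Big).$$
The upper bound holds against adaptive adversaries. The lower bound uses i.i.d. contexts and assumes only that one-way functions exist. With unlimited computation, regret $\tilde O(w\sqrt T)$ is achievable for every norm, even at $\sigma=0$. So with few arms, smoothing is needed only for computational reasons.

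## 1 Introduction

In a linear contextual bandit, a learner sees $k\ge2$ contexts $x_1^t,\dots,x_k^t\in\mathbb R^p$ in round $t$. It picks one of them, $z^t$, and receives $y^t=\langle z^t,\theta^*\rangle+\omega^t$. We assume that $\|\theta^*\|_2\le1$ and that the noise is conditionally centered and 1-sub-Gaussian. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_i\langle x_i^t,\theta^*\rangle-\langle z^t,\theta^*\rangle\Big).$$
In the smoothed model of Kannan et al. [1], $x_i^t=\mu_i^t+g_i^t$. An adversary who knows $\theta^*$ and the history chooses the means, subject to $\|\mu_i^t\|_2\le1$. The perturbations $g_i^t\sim N(0,\sigma^2I)$ are then drawn independently. We take $\sigma\le1$.

Sivakumar, Wu and Banerjee [2] add structure through an arbitrary atomic norm $R$ whose value at $\theta^*$ is known. Scale $R$ so that $R(\theta^*)=1$, and let $K$ be its unit ball. The error set at $\theta$ is $A(\theta)=\mathrm{cone}(K-\theta)\cap S^{p-1}$. Its size is measured by the Gaussian width $w(A)=E\sup_{u\in A}\langle\xi,u\rangle$, where $\xi\sim N(0,I)$. We suppose that the learner knows a bound $w\ge1$ on this width, so that $\theta^*$ lies in
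$$\Theta_w(R)=\{\theta:\ R(\theta)=1,\ \|\theta\|_2\le1,\ w(A(\theta))\le w\}.$$
In this single parameter setting, the bound of [2] is $\tilde O(w\sqrt T/\sigma)$. Its algorithm only solves convex programs over $K$, so it is efficient whenever the norm is. We ask for the best guarantee that an equally general efficient algorithm can have, and we prove the following.

| Learner | Regret |
|---|---|
| Polynomial time, upper bound (Theorem 1) | $\tilde O\big((w+w^{2/3}\sigma^{-1/3})\sqrt{kT}\big)$ |
| Unlimited computation, upper bound (Theorem 2) | $\tilde O(w\sqrt{kT})$ |
| Polynomial time, lower bound (Theorem 3) | $\Omega\big(\min\{\sqrt p,\ w+w^{2/3}\sigma^{-1/3}\}\sqrt T\big)$ |

The first bound has an additive term $\tilde O(p)$ when $\sigma^2p>w^2$. These results compare with earlier work as follows.

1. At the scaling $\sigma^2=1/p$ of the examples in [2], and with few arms, the regret drops from $w\sqrt{pT}$ to $w^{2/3}p^{1/6}\sqrt T$. Neither exponent can be lowered in polynomial time. Unlike the algorithm of [2], ours explores. The lower bound covers greedy and exploring algorithms alike.

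2. Without smoothing, SquareCB [3] has regret $\tilde O(\sqrt{kpT})$, and it can exploit sparsity if given an inefficient regression oracle. Theorem 2 covers every norm, with the same width as in [2]. Jin [4] proves an $\Omega(k^{1/4}\sqrt{pT})$ lower bound for unstructured, unsmoothed, adaptive contexts with $k\le p$. That bound is statistical, and Theorem 2 shows that no statistical argument can give ours.

3. Hardness results for ill-conditioned regression have focused on sparsity. They restrict the estimator's output to be sparse [5, 6], or rest on the hardness of particular lattice or planted problems [7, 8, 9]. Ours allows arbitrary predictions and any one-way function. In exchange, it concerns a norm that we construct, and it says nothing about $\ell_1$.

Section 2 outlines the arguments. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. The proofs are in the appendices.

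**Notation.** The letters $c,C,c_1,C_1,\dots$ are positive absolute constants. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. We set $L=\log(2kpT)$ and $\ell=\log(40k)$. A tilde hides powers of $L$ only.

A sequence of norms is *tractable* if two conditions hold. Linear functions can be maximized over $K$ in polynomial time from a polynomial-size description, and $K$ lies between centered balls of radii $2^{-\mathrm{poly}(p)}$ and $2^{\mathrm{poly}(p)}$. The ellipsoid method then evaluates $R$ and solves convex programs over $K$ in polynomial time [10]. Real numbers are rounded, and distributions sampled, with exponentially small error.

## 2 Overview of Main Technical Results

**Localization.** After $n$ rounds, the perturbations determine $\theta^*$ to within distance $r\approx w/(\sigma\sqrt n)$. This is the estimation rate identified in [2]. The part of $K$ within this distance of $\theta^*$ is a convex set of Gaussian width
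$$W\approx rw\approx\frac{w^2}{\sigma\sqrt n}.$$

**Prediction.** The analysis in [2] pays the radius $r$ in every round. We instead keep learning inside the localized set. Constrained regression with a random linear term has cumulative squared error about $(nW^2)^{1/3}+w^2$, and $(nW^2)^{1/3}\approx(w^2/\sigma)^{2/3}$. This error plays the role of the dimension in the regret.

**Hardness.** In general, an efficient learner cannot get more from the norm than such a localized set. We split the parameter into a *key* of about $w^2$ bits and a longer *payload*, which is a pseudorandom function of the key. Each pair is a sharp vertex of $K$, so its error set has small width. The key is a codeword, which makes the norm tractable. The adversary's means involve only the payload, so the learner sees the key only through the perturbations, which reveal too little of it. The payload then has to be learned as if it were random. It may range over any tractable convex set of width about $w^2/(\sigma\sqrt T)$, the same quantity as in the upper bound.

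## 3 Regret Upper Bounds

### 3.1 Polynomial Time

Given predicted rewards $\hat f_1,\dots,\hat f_k$, let $I$ be the first maximizer and let $\mathrm{gap}_i=\hat f_I-\hat f_i$. We choose an arm by inverse gap weighting [11, 3], with probabilities
$$\pi_i=\frac1{2k+\gamma\,\mathrm{gap}_i}\quad(i\ne I),\qquad \pi_I=1-\sum_{i\ne I}\pi_i\ge\frac12.\tag{1}$$

**Lemma 1 (Regret from Prediction Error).** *Over $n$ rounds, rule (1) has expected regret at most $3kn/\gamma+\gamma\mathcal E$. Here $\mathcal E$ is the expected sum of squared errors in predicting the mean rewards of the chosen arms.*

Our predictions are $\hat f_i=\langle x_i^t,\hat\theta^t\rangle$, where $\hat\theta^t$ is fixed before the perturbations of round $t$ are drawn.

To estimate $\theta^*$, [2] preconditions with the Puffer transformation. That matrix depends on later contexts, which may depend on earlier noise. We use a variant of the $W$-decorrelation of Deshpande et al. [12] instead. Given $n$ rounds of data, set $\Lambda=c\sigma^2n/L^2$ and $M_0=I_p$, and define
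$$q^t=\frac{M_{t-1}z^t}{\Lambda}\mathbf 1\{\|z^t\|^2\le\Lambda\},\qquad M_t=M_{t-1}-q^t(z^t)^\top,\qquad\check\theta=\Pi_{K\cap\mathbb B}\Big(\sum_{t\le n}q^ty^t\Big),\tag{2}$$
where $\Pi$ is Euclidean projection.

**Lemma 2 (Localization).** *Suppose that $n\le T$ rounds are played by rule (1), with $n\ge n_0:=C_2L^3(p+w^2/\sigma^2)$. With probability at least $1-2/T^2$,*
$$\|\check\theta-\theta^*\|\le r_n:=\frac{C_1L^{3/2}w}{\sigma\sqrt n}\le1.$$

Next let $B=C_0\sqrt L$, and let $\mathrm{Hub}(x)=\frac12x^2-\frac12(|x|-B)_+^2$ be the Huber loss. For a convex set $S$, let $\hat\theta^t$ be the average, over $T$ fresh draws $\xi\sim N(0,I)$, of
$$\operatorname*{argmin}_{\theta\in S}\ \sum_{s<t}\mathrm{Hub}\big(y^s-\langle z^s,\theta\rangle\big)-\lambda\langle\xi,\theta\rangle.\tag{3}$$
This is a perturbed leader [13], which we analyze through a Gaussian-smoothed potential as in [14]. The curvature of the loss absorbs most of the usual stability cost.

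**Lemma 3 (Prediction Error).** *Let $S\subseteq\mathbb B$ be a compact convex set containing $\theta^*$, with diameter at most $D$ and Gaussian width at most $W$. If $\lambda\ge2B^2$, then $n\le T$ rounds of (1) and (3) satisfy*
$$\sum_{t\le n}E\langle z^t,\hat\theta^t-\theta^*\rangle^2\le C\Big(\lambda W+\frac{nB^6}{\lambda^2}+\frac{nB^2\sigma^2W}{\lambda}+n\sigma^2D^2+L\Big).$$

**Algorithm 1 (Localized Perturbed Regression).** Run episodes $e=0,1,\dots$ of length $T_e=2^e$, stopping after round $T$. In episode $e$:

1. If $e\ge1$ and $T_{e-1}\ge n_0$, compute $\check\theta$ from the previous episode by (2) and set $r=r_{T_{e-1}}$. Otherwise set $\check\theta=0$ and $r=1$.
2. Set $S=K\cap\mathbb B\cap(\check\theta+r\mathbb B)$ and $W=4rw$.
3. Set $\lambda=2B^2\big(1+(T_e/W)^{1/3}+\sigma\sqrt{T_e}\big)$ and $\gamma=\sqrt{kT_e}\big/\big(w+(w^2/\sigma)^{1/3}\big)$.
4. In each round, compute $\hat\theta^t$ by (3) from the current episode's data, and play by (1).

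**Theorem 1 (Polynomial Time Regret Bound).** *For every norm $R$, every $\theta^*\in\Theta_w(R)$, every $0<\sigma\le1$ and every adaptive adversary, Algorithm 1 satisfies*
$$E\,\mathrm{Reg}(T)=\tilde O\Big(\big(w+(w^2/\sigma)^{1/3}\big)\sqrt{kT}+p\Big).$$
*The term $p$ can be dropped if $\sigma^2p\le w^2$. For tractable norms, the algorithm runs in polynomial time.*

### 3.2 Unlimited Computation

The width $w(A(\theta))$ describes $K$ near a single point. It nevertheless limits how many such points there can be.

**Lemma 4 (Covering Number).** *For every norm $R$ and $0<\epsilon\le1$, the set $\Theta_w(R)$ has a Euclidean $\epsilon$-net of size at most $\exp(Cw^2\log(4/\epsilon))$.*

**Theorem 2 (Regret without Smoothing).** *For every norm $R$ there is a learner with $E\,\mathrm{Reg}(T)=O(Lw\sqrt{kT})$ for all $\theta^*\in\Theta_w(R)$, all $0\le\sigma\le1$ and all adaptive adversaries.*

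### 3.3 Examples

Substituting standard width bounds [15] into Theorem 1 gives the following rates.

**Corollary 1.** *Let $\sigma^2=1/p$ and $k=\tilde O(1)$.*

1. *If $\theta^*$ is $s$-sparse and $R$ is the $\ell_1$ norm, the regret is $\tilde O(s^{1/3}p^{1/6}\sqrt T)$. The bound in [2] is $\tilde O(\sqrt{spT})$.*
2. *If $\theta^*$ is an $n\times n$ matrix of rank $r$ and $R$ is the nuclear norm, the regret is $\tilde O(r^{1/3}n^{2/3}\sqrt T)$. The bound in [2] is $\tilde O(r^{1/2}n^{3/2}\sqrt T)$.*

## 4 Regret Lower Bounds

In this section $w\to\infty$ through the integers, and $p,k,T,\sigma$ are any functions of $w$ satisfying
$$p\ge w^2,\qquad k\ge2,\qquad 0<\sigma\le1,\qquad T\ge w^2/\sigma^2,\qquad p,k,T\le w^{O(1)}.\tag{4}$$
The condition $T\ge w^2/\sigma^2$ says that $w\sqrt T/\sigma\le T$. The reward noise is standard Gaussian.

We assume that there is a one-way function secure against polynomial-size circuits. An *efficient learner* is any randomized learner implemented by polynomial-size circuits. It may be tailored to the norm, the prior and the adversary.

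### 4.1 The Hard Norm

Write $\mathbb R^p=\mathbb R^m\times\mathbb R^{p-m}$, where $m=\lfloor c_1w^2\rfloor$ for a small constant $c_1\le1/2$. A *payload problem* consists of:

- a symmetric compact convex set $Q\subset\mathbb R^{p-m}$ over which linear functions can be maximized efficiently;
- a polynomial-time map $F$ from bit strings to $Q\cap\frac12\mathbb B$, whose value on uniform bits we call $U$;
- an efficiently samplable distribution of $k$ means in the unit ball of $\{0\}\times\mathbb R^{p-m}$, from which the adversary draws independently in each round.

We use the following standard objects, described in Appendix A:

- a code $\mathcal C\subset\{\pm1\}^m$ with rate and relative decoding radius at least a constant $\alpha$;
- a hash function $H$ from $\mathcal C$ to strings of $\lfloor\alpha m/4\rfloor$ bits;
- a pseudorandom generator $G$ that stretches these strings to inputs of $F$.

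Set $c_0=\alpha/200$ and $a=c_0/(\sigma\sqrt{T\ell})$. For $v\in\mathcal C$, put $\theta_v=\big(av,\ F(G(H(v)))\big)$. Let $R$ be the atomic norm whose unit ball is
$$K=\mathrm{conv}\big(K_0\cup\{\pm\theta_v:v\in\mathcal C\}\big),\qquad K_0=\big((1-\tfrac\alpha2)a\sqrt m\,\mathbb B\big)\times\big(Q+\tfrac a{\sqrt p}\mathbb B\big).\tag{5}$$

Hiding a pseudorandom seed in a codeword that is revealed slowly is an idea of Decatur, Goldreich and Ron [16]; see also Servedio [17]. Hashing a partly leaked codeword follows Dodis et al. [18]. The new step is to realize this inside a tractable convex body with narrow tangent cones.

**Lemma 5 (Geometry of the Hard Norm).** *The norm $R$ is tractable. If*
$$w(Q)\le\frac{m}{\sigma\sqrt{T\ell}},\tag{6}$$
*then $\theta_v\in\Theta_w(R)$ for every $v\in\mathcal C$.*

Draw $v$ uniformly from $\mathcal C$. The *real instance* has $\theta^*=\theta_v$. The *ideal instance* has $\theta^*=(av,U)$, with $U$ independent of $v$.

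**Lemma 6 (Indistinguishability).** *There is a choice of $H$ for which every efficient learner has the same expected total reward in the two instances, up to an additive $o(1)$.*

### 4.2 Consequences for Regret

It remains to choose a statistically hard payload problem that satisfies (6).

**Theorem 3 (Polynomial Time Lower Bound).** *Assume that one-way functions exist and that (4) holds. There are tractable atomic norms $R$, priors on $\Theta_w(R)$ and i.i.d. adversaries such that every efficient learner has, for all large $w$,*
$$E\,\mathrm{Reg}(T)\ge c\min\big\{\sqrt p,\ w+(w^2/\sigma)^{1/3}\big\}\sqrt T.\tag{7}$$
*If also $k\le(w\sigma)^{-2}$ and $p\ge(kw^2/\sigma)^{2/3}$, they can be chosen so that*
$$E\,\mathrm{Reg}(T)\ge c\,(kw^2/\sigma)^{1/3}\sqrt{T/\log k}.\tag{8}$$

By (8), some power of $k$ must accompany the improved dependence on $\sigma$. At $k=(w\sigma)^{-2}$, the lower bound reaches $\tilde\Omega(\sqrt T/\sigma)$.

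**Corollary 2 (Optimal Rate).** *Under the assumptions of (7), let $k=\tilde O(1)$, and let $\sigma^2p\le w^2$ or $T\ge p^2$. The best regret that efficient learners can guarantee for all tractable norms is*
$$\tilde\Theta\big(\min\{\sqrt p,\ w+(w^2/\sigma)^{1/3}\}\sqrt T\big).$$

## 5 Conclusions

With few arms, the factor $w/\sigma$ of [2] can be reduced in polynomial time to $\min\{\sqrt p,\ w+w^{2/3}\sigma^{-1/3}\}$, and no further for general norms. In high dimension, efficient learners therefore match Theorem 2 exactly when $\sigma\gtrsim1/w$, up to logarithms.

Two questions remain open. For growing $k$, Theorem 1 and (8) differ by a factor $k^{1/6}$. We also do not determine whether the rates in Corollary 1 are optimal for those particular norms.

## References

[1] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

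[2] V. Sivakumar, Z. S. Wu, A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. arXiv:2002.11332, 2020.

[3] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[4] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[5] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

[6] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[7] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. TCC, 2024.

[8] R. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT, 2024.

[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents. COLT, 2024.

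[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. 1988.

[11] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[12] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.

[13] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[14] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[15] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. FoCM, 2012.

[16] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.

[17] R. Servedio. Computational sample complexity and attribute-efficient learning. JCSS, 2000.

[18] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. SIAM J. Comput., 2008.

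[19] R. Vershynin. *High-Dimensional Probability*. 2018.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[21] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.

[22] D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.

[23] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

## A Background and Preliminaries

**Gaussian maxima.** For independent standard normals $\zeta_1,\dots,\zeta_k$,
$$Ee^{\max_i\zeta_i^2/4}\le\sqrt2\,k,\qquad E\max_i\zeta_i^2\le4\ell,\qquad c\sqrt\ell\le\kappa:=E\max_i\zeta_i\le E\max_i|\zeta_i|\le\sqrt{2\ell}.\tag{9}$$

**Gaussian widths** [19, Chapters 7 and 8]. By Sudakov's inequality, an $\epsilon$-separated subset of a set of width $W$ has at most $\exp(CW^2/\epsilon^2)$ points.

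Let $A\subseteq S^{p-1}$. The set $[0,r]\cdot A$ has width at most $r(w(A)+1)$. Suppose that a random vector $\nu$ satisfies $Ee^{\langle u,\nu\rangle}\le e^{\|u\|^2/2}$ for all $u$. Then for $s\ge1$, generic chaining gives $\sup_{u\in A}|\langle u,\nu\rangle|\le C(w(A)+s)$ with probability at least $1-2e^{-s^2}$.

**Online learning.** With $N$ policies and rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{kT\log N})$ against each fixed policy [20]. On any sequence with $\|z^t\|\le X$ and $|y^t|\le Y$, the Vovk–Azoury–Warmuth forecaster has square loss regret $O(1+pY^2\log(1+TX^2))$ against $\mathbb B$ [21, Section 11.8].

**Codes.** There is a constant $\alpha\in(0,1/2)$ such that, for all large $m$, some code $\mathcal C\subset\{\pm1\}^m$ with $|\mathcal C|\ge2^{\alpha m}$ can be encoded, and decoded from $\alpha m$ errors, in polynomial time [22]. By padding and decreasing $\alpha$, we may assume that every codeword begins with $\lceil\alpha m\rceil$ ones. Distinct words of $\mathcal C\cup(-\mathcal C)$ then differ in at least $\alpha m$ places.

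**Leftover hash lemma** [18]. Suppose that no function of $X$ equals $v$ with probability more than $\beta$. Let $H$ be an independent, uniformly random $\mathbb F_2$-linear map from the bits of $v$ to $n$ bits. Let $s$ be $n$ independent uniform bits. Then
$$E_H\,\mathrm{TV}\big((X,H(v)),(X,s)\big)\le\tfrac12\sqrt{2^n\beta}.$$

**Pseudorandomness** [23]. Our assumption gives polynomial-time generators of any polynomial stretch. Every polynomial-size circuit family has negligible advantage in distinguishing their output from uniform bits. Negligible means smaller than every inverse polynomial.

We transfer expectations by the following bound, which follows by truncating at $\pm\sqrt{M/\epsilon}$:
$$EY^2,\,EY'^2\le M,\quad\sup_s|P(Y>s)-P(Y'>s)|\le\epsilon\quad\Longrightarrow\quad|EY-EY'|\le4\sqrt{M\epsilon}.\tag{10}$$

## B Results on Gaussian Random Variables

The first lemma is a small-ball form of the diversity property in [1, 2].

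**Lemma 7.** *Fix the means and $\hat\theta$, and choose $z$ by (1). Let $\eta=\sigma/(12(1+\sqrt{2\ell}))$. Then $P(|\langle z,u\rangle|>\eta)\ge1/4$ for every unit vector $u$.*

*Proof.* Since $\pi_I\ge1/2$, it suffices to show that $P(|\langle x_I,u\rangle|\le\eta)\le1/2$. If $\hat\theta=0$, then $I=1$ and this is immediate. Otherwise put $\hat u=\hat\theta/\|\hat\theta\|$ and $\zeta_i=\langle g_i,\hat u\rangle/\sigma$. The $\zeta_i$ determine $I$.

Suppose that $\langle u,\hat u\rangle^2\le1/2$. Given the $\zeta_i$, the variable $\langle x_I,u\rangle$ is Gaussian with variance at least $\sigma^2/2$, and the claim follows.

Otherwise, condition on the components of all the $g_i$ orthogonal to $\hat u$. The event $|\langle x_i,u\rangle|\le\eta$ then confines $\zeta_i$ to a fixed interval of length at most $3\eta/\sigma$. Given the other $\zeta_j$, the event $I=i$ has the form $\zeta_i\ge t_i$.

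Let $s=\sqrt{2\ell}$. When $t_i\le s$, the Mills ratio bound shows that the density of $\zeta_i$ given $\zeta_i\ge t_i$ is at most $s+1$. Summing over $i$ gives
$$P\big(|\langle x_I,u\rangle|\le\eta,\ \zeta_I\le s\big)\le3(s+1)\eta/\sigma=1/4.$$
Finally, $P(\max_i\zeta_i>s)\le ke^{-\ell}<1/4$. ∎

**Lemma 8.** *Let $S'\subseteq2\mathbb B$ be compact with width at most $W$, and let $\mathcal L$ be continuous. Define $\psi(v)=\max_{\Delta\in S'}[\langle v,\Delta\rangle-\mathcal L(\Delta)]$, with maximizer $\Delta(v)$, and*
$$J(h)=E_\xi\big[\psi(\lambda\xi+h)+\psi(\lambda\xi-h)-2\psi(\lambda\xi)\big].$$
*Then $J$ is convex and $J(h)\le4\|h\|$. Moreover:*

*(a) If $\|h\|\le\lambda$, then $J(h)\le\frac{3\|h\|}\lambda\big(E_\xi\langle h,\Delta(\lambda\xi)\rangle^2\big)^{1/2}$.*

*(b) If $g$ is a centered Gaussian vector with covariance at most $\tau^2I$, then $EJ(g)\le\tau^2W/\lambda$.*

*Proof.* The first two claims hold because $\psi$ is convex and 2-Lipschitz.

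(a) By optimality, $\psi(v\pm h)-\psi(v)\le\pm\langle h,\Delta(v\pm h)\rangle$. Put $s=\|h\|^2/\lambda^2$ and $\varrho_\pm=\exp(\pm\langle h,\xi\rangle/\lambda-s/2)$. A Gaussian change of measure gives
$$J(h)\le E\big[\langle h,\Delta(\lambda\xi)\rangle(\varrho_+-\varrho_-)\big].$$
Now apply Cauchy–Schwarz, using $E(\varrho_+-\varrho_-)^2=4\sinh s\le9s$ for $s\le1$.

(b) By Jensen's inequality we may take the covariance to be $\tau^2I$. With $\lambda'=\sqrt{\lambda^2+\tau^2}$,
$$EJ(g)=2E[\psi(\lambda'\xi)-\psi(\lambda\xi)]\le2(\lambda'-\lambda)W\le\tau^2W/\lambda.\qquad∎$$

## C Proofs for the Upper Bounds

**Proof of Lemma 1.** This is the argument of [3]. Let $\delta_i=\hat f_i-\langle x_i,\theta^*\rangle$, and let $*$ denote the best arm. The expected regret of a round is
$$\sum_i\pi_i\,\mathrm{gap}_i+\sum_i\pi_i\delta_i-\delta_*-\mathrm{gap}_*.$$
The first sum is at most $k/\gamma$. The second is at most $\frac1{2\gamma}+\frac\gamma2\sum_i\pi_i\delta_i^2$. Also $-\delta_*\le\frac1{2\gamma\pi_*}+\frac\gamma2\pi_*\delta_*^2$, and $1/\pi_*\le2k+\gamma\,\mathrm{gap}_*$. The total is at most $3k/\gamma+\gamma\sum_i\pi_i\delta_i^2$. ∎

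**Proof of Lemma 2.** Let $\chi_t$ be the indicator in (2). By (9), $E[\|z^t\|^2\mid\text{past}]\le2+8\sigma^2p\ell$, which is at most $\Lambda/8$ when $C_2$ is large. So $\chi_t=0$ with conditional probability at most $1/8$. Lemma 7 then gives
$$E[\chi_tz^t(z^t)^\top\mid\text{past}]\succeq(\eta^2/8)I_p.$$

We have $M_t=M_{t-1}P_t$, where $P_t=I_p-\chi_tz^t(z^t)^\top/\Lambda$ satisfies $0\preceq P_t\preceq I_p$. Hence
$$M_tM_t^\top\preceq M_{t-1}P_tM_{t-1}^\top=M_{t-1}M_{t-1}^\top-\Lambda q^t(q^t)^\top.$$
Telescoping shows that $\sum_tq^t(q^t)^\top\preceq I_p/\Lambda$ surely. Taking traces and expectations shows that
$$E\|M_n\|_F^2\le p\exp\big(-n\eta^2/(8\Lambda)\big)\le T^{-3},$$
provided that the constant in $\Lambda$ is small. Thus $\|M_n\theta^*\|\le T^{-1/2}$ with probability at least $1-T^{-2}$.

Now $\sum_tq^ty^t=\theta^*-M_n\theta^*+\nu$, where $\nu=\sum_tq^t\omega^t$. Each $q^t$ is determined before $\omega^t$. The exponential supermartingale therefore gives $Ee^{\langle u,\nu\rangle}\le e^{\|u\|^2/(2\Lambda)}$ for all $u$. By chaining, with probability at least $1-T^{-2}$,
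$$\sup_{u\in A(\theta^*)}|\langle u,\nu\rangle|\le C(w+\sqrt L)/\sqrt\Lambda.$$

The error $\Delta=\check\theta-\theta^*$ lies in $K-\theta^*$. By the projection property, $\|\Delta\|^2\le\langle\nu-M_n\theta^*,\Delta\rangle$. Hence $\|\Delta\|\le T^{-1/2}+C(w+\sqrt L)/\sqrt\Lambda\le r_n$. Taking $C_2\ge C_1^2$ ensures that $r_n\le1$. ∎

**Proof of Lemma 3.** Let $S'=S-\theta^*$ and $\phi_t(f)=\mathrm{Hub}(\omega^t-f)-\mathrm{Hub}(\omega^t)$. Define
$$\psi_t(v)=\max_{\Delta\in S'}\Big[\langle v,\Delta\rangle-\sum_{s\le t}\phi_s(\langle z^s,\Delta\rangle)\Big],\qquad\Phi_t=E_\xi\psi_t(\lambda\xi),$$
where $\xi$ is independent of the whole interaction. Then $\Phi_0\le\lambda W$, and $\Phi_n\ge0$ because $0\in S'$.

Fix a round $t$ and drop its index. Condition on the past, the means and $\hat\theta^t$. Use the notation of Lemma 8 for $\psi=\psi_{t-1}$. The solution of (3) is then $\theta^*+\Delta(\lambda\xi)$. Put $v=\lambda\xi$ and $f=\langle z,\Delta(v)\rangle$.

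*Step 1: the change in potential.* Since $\phi$ is $B$-Lipschitz, $-\phi(\langle z,\Delta\rangle)\le-\phi(f)+B|\langle z,\Delta\rangle-f|$ for every $\Delta$. Therefore
$$\psi_t(v)\le-\phi(f)+\max_\pm\{\psi(v\pm Bz)\mp Bf\}.$$
Both terms in the maximum are at least $\psi(v)$, as substituting $\Delta(v)$ shows. So the maximum is at most their sum minus $\psi(v)$. Averaging over $\xi$ gives
$$\Phi_t-\Phi_{t-1}\le-E_\xi\phi(f)+J(Bz).\tag{11}$$

*Step 2: curvature.* We have $\phi(f)\ge\frac12f^2-\omega f-\frac12(|\omega-f|-B)_+^2$ and $E\omega f=0$. Also $|f|\le2+\max_i|\langle g_i,\Delta(v)\rangle|$, where $\Delta(v)$ has norm at most 2 and is independent of the $g_i$. For large $C_0$, sub-Gaussian tails give
$$E\phi(f)\ge\tfrac12Ef^2-1/T.$$

*Step 3: stability.* Write $z=h+g$, where $g$ is the component of the chosen perturbation orthogonal to $\hat\theta^t$. Rule (1) does not look at these components. So $g$ is a centered Gaussian vector with covariance at most $\sigma^2I$. The remainder satisfies $\|h\|\le1+\max_i|\zeta_i|$ for some standard normals $\zeta_i$.

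By convexity, $J(Bz)\le\frac12J(2Bh)+\frac12J(2Bg)$. Lemma 8(b) bounds the expectation of the second term by $2B^2\sigma^2W/\lambda$.

For the first term, the event $\|h\|>B$ contributes at most $E[4B\|h\|\mathbf 1\{\|h\|>B\}]\le1/T$. When $\|h\|\le B$, we have $\|2Bh\|\le\lambda$, and Lemma 8(a) gives
$$\tfrac12J(2Bh)\le\frac{6B^3}\lambda\big(E_\xi\langle h,\Delta(v)\rangle^2\big)^{1/2}\le\frac18E_\xi\langle h,\Delta(v)\rangle^2+\frac{72B^6}{\lambda^2}.$$
Since $h=z-g$, we also have $E\langle h,\Delta(v)\rangle^2\le2Ef^2+2\sigma^2D^2$.

*Step 4: summation.* Substituting these bounds into (11) gives
$$E[\Phi_t-\Phi_{t-1}]\le-\frac14Ef^2+\frac{72B^6}{\lambda^2}+\frac{2B^2\sigma^2W}\lambda+\frac{\sigma^2D^2}4+\frac2T.$$
Summing over $t$ bounds $\sum_tEf^2$ by the expression in the lemma.

Finally, $\hat\theta^t-\theta^*=E_\xi\Delta(\lambda\xi)+\epsilon^t$. The sampling error satisfies $E\|\epsilon^t\|^2\le1/T$ and is independent of the current perturbations. By Jensen's inequality and (9),
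$$E\langle z,\hat\theta^t-\theta^*\rangle^2\le2Ef^2+CL/T.\qquad∎$$

**Proof of Theorem 1.** Given the past, each round has expected regret $O(\sqrt L)$. Failures of Lemma 2 therefore cost $\tilde O(1)$ in total.

Consider an episode with $n=T_e$ and $\theta^*\in S$. Then $S-\theta^*\subseteq[0,2r]\cdot A(\theta^*)$. So $S$ has diameter at most $2r$ and width at most $W=4rw$. With our choice of $\lambda$, Lemma 3 gives
$$\mathcal E=\tilde O\big(1+W+(nW^2)^{1/3}+\sigma\sqrt n\,W+n\sigma^2r^2\big).$$
If $\sigma r\sqrt n=\tilde O(w)$, this is $\tilde O(w^2+(w^2/\sigma)^{2/3})$. By Lemma 1, the episode then has regret $\tilde O\big((w+(w^2/\sigma)^{1/3})\sqrt{kn}\big)$. These bounds sum geometrically.

The condition $\sigma r\sqrt n=\tilde O(w)$ holds in every episode that uses (2). The other episodes have $r=1$ and total length $O(n_0)$. If $\sigma^2p\le w^2$, then $n_0=\tilde O(w^2/\sigma^2)$, so they satisfy the condition too. Otherwise they cost $\tilde O(p)$.

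Each round solves $T$ convex programs. Solving them to additive accuracy $1/T$ changes (11) and Lemma 8(a) by $O(1/T)$, which does not affect the bound. The projection in (2) is strongly convex and can be approximated to any accuracy. So the running time is polynomial. ∎

**Proof of Lemma 4.** Write $\Theta=\Theta_w(R)$, and take $\theta\in\Theta$ and $r>0$. Since $\Theta\subseteq K$,
$$\Theta\cap(\theta+r\mathbb B)\subseteq\theta+[0,r]\cdot A(\theta).$$
The right side has width at most $2rw$. By Sudakov's inequality, a maximal $r/2$-separated subset of the left side has at most $e^{Cw^2}$ points. These points cover it at radius $r/2$. They also belong to $\Theta$, so the argument applies again at each of them. Start at $r=2$ and iterate $\lceil\log_2(2/\epsilon)\rceil$ times. ∎

**Proof of Theorem 2.** Take the net of Lemma 4 with $\epsilon=1/T$. Each net point $\theta$ defines the policy $\operatorname{argmax}_i\langle x_i^t,\theta\rangle$. In each round this policy loses at most $2\max_i|\langle x_i^t,\theta-\theta^*\rangle|$. For the point nearest to $\theta^*$, this has expectation $O(\sqrt L/T)$.

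Run EXP4 on these policies, with rewards clipped to $[-B,B]$. Clipping changes the expected reward of any arm selection rule by $O(1/T)$ per round. The regret is therefore $O(B\sqrt{kTw^2\log(4T)})$. ∎

## D Proofs for the Lower Bounds

**Proof of Lemma 5.** *Tractability.* The set $K$ is bounded, and $K_0$ contains a ball of inverse polynomial radius. Linear functions can be maximized over $K_0$ efficiently.

Suppose that $x=(x',x'')$ satisfies $\langle x,\theta_v\rangle>\max_{\theta\in K_0}\langle x,\theta\rangle$. The payload of $\theta_v$ lies in $Q$, so
$$\langle x',v\rangle>(1-\alpha/2)\sqrt m\,\|x'\|.$$
If $\mathrm{sign}(x')$ differed from $v$ in more than $\alpha m$ places, we would have $\langle x',v\rangle\le\sqrt{(1-\alpha)m}\,\|x'\|$, a contradiction. Decoding $\mathrm{sign}(x')$ therefore finds $v$, from which $\theta_v$ can be computed.

To maximize over $K$, decode both $\pm\mathrm{sign}(x')$ and compare the resulting atoms with the maximizer over $K_0$.

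*Width.* Fix $v$, and let $f(\theta)=\langle\theta,(v,0)\rangle/\sqrt m$. Then $f(\theta_v)=a\sqrt m$. Every other atom $\theta$ has $f(\theta)\le(1-\alpha/2)a\sqrt m$, by the definition of $K_0$ or by the distance of the code. So $\theta_v$ is a vertex of $K$, and $R(\theta_v)=1$. Also $\|\theta_v\|\le c_0+\frac12\le1$ by (4).

Any $u\in A(\theta_v)$ is a combination $\sum_j\beta_j(\theta_j-\theta_v)$ with $\beta_j\ge0$, where the $\theta_j$ are other atoms. Since $-f(u)\le1$, we get $\sum_j\beta_j\le2/(\alpha a\sqrt m)$. The second block of $u$ therefore lies in $\frac4{\alpha a\sqrt m}(Q+\frac a{\sqrt p}\mathbb B)$. Its first block lies in the unit ball of $\mathbb R^m$. Condition (6) says that $w(Q)\le am/c_0$, so
$$w(A(\theta_v))\le\sqrt m+\frac{4(w(Q)+a)}{\alpha a\sqrt m}\le\Big(1+\frac8{\alpha c_0}\Big)\sqrt m.$$
This is at most $w$ when $c_1$ is small. ∎

**Proof of Lemma 6.** Let $h^t\in\mathbb R^m$ be the first block of $z^t$. It consists only of perturbation. In this proof, set $\Lambda=8\sigma^2T\ell$.

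*Step 1: the key is weakly observed.* For any learner, any parameter and any unit vector $u$, (9) gives
$$E\exp\Big(\sum_t\langle h^t,u\rangle^2/(4\sigma^2)\Big)\le(\sqrt2k)^T.$$
Take a $1/4$-net of the sphere with at most $9^m\le9^T$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So $\sum_th^t(h^t)^\top\preceq\Lambda I$, except with probability $(9\sqrt2/40)^T\le e^{-T}$.

*Step 2: reduction to one Gaussian observation.* Fix a payload $u$, and consider the parameters $(\vartheta,u)$ for $\vartheta\in\mathbb R^m$. Stop the interaction just before the first reward for which $\sum_{s\le t}h^s(h^s)^\top\preceq\Lambda I$ fails. Let $V$ be this sum over the rounds whose rewards were observed. Append to the transcript one more observation $y'\sim N((\Lambda I-V)^{1/2}\vartheta,I)$.

The rules of the learner and the adversary do not depend on $\vartheta$. So the likelihood ratio of this transcript against $\vartheta=0$ is $\exp(\langle X,\vartheta\rangle-\Lambda\|\vartheta\|^2/2)$, where
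$$X=\sum_{t\text{ observed}}h^t\big(y^t-\langle z^t,(0,u)\rangle\big)+(\Lambda I-V)^{1/2}y'.$$
The ratio has mean one for every $\vartheta$. This identifies the law of $X$ as $N(0,\Lambda I)$ under $\vartheta=0$, and hence as $N(\Lambda\vartheta,\Lambda I)$ in general.

The ratio depends only on $X$, so the law of the transcript given $X$ does not depend on $\vartheta$. Thus one randomized map, applied to $(X,u)$, generates the stopped transcript for every parameter. This map need not be efficient.

*Step 3: the seed is hidden.* For $\vartheta=av$, we have $X/\sqrt\Lambda\sim N(\rho v,I)$ with $\rho=\sqrt8\,c_0\le\alpha/8$. Let $\varphi$ be the standard normal density. The probability of guessing $v$ from $X$ is at most
$$\frac1{|\mathcal C|}\Big(\int\max_\pm\varphi(x\pm\rho)\,dx\Big)^m\le2^{-\alpha m}(1+\rho)^m\le2^{-3\alpha m/4}.$$
By the leftover hash lemma, some $H$ makes $(X,H(v))$ and $(X,s)$ differ by at most $2^{-\alpha m/4}$ in total variation, where $s$ is an independent uniform seed. The law of $(X,v)$ does not depend on the learner, so neither does this $H$. Fix it.

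Call $\theta^*=(av,F(G(s)))$ the hybrid instance. By Steps 1 and 2, the full transcripts in the real and hybrid instances differ by at most $2^{-\alpha m/4}+2e^{-T}$ in total variation.

*Step 4: pseudorandomness.* Given a bit string, a polynomial-size circuit can apply $F$, sample $v$, simulate an efficient learner, and compare $Y=\sum_ty^t$ with a threshold. On input $G(s)$ it simulates the hybrid instance. On uniform input it simulates the ideal instance.

Together with Step 3, this shows that the distribution functions of $Y$ in the real and ideal instances differ negligibly. In both instances $EY^2=O(T^2\ell)$, so (10) completes the proof. ∎

**Proof of Theorem 3.** We give two payload problems satisfying (6). In each, we bound the best arm's expected reward from below for every possible payload, which covers the real instance. We then bound any learner's reward from above in the ideal instance. Lemmas 5 and 6 turn the difference into a regret bound for efficient learners. The two statistical arguments are Assouad's method and the argument of [20].

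*Proof of (7).* Let
$$d=\min\big\{p-m,\ \max\{m,\lfloor(m/\sigma)^{2/3}\rfloor\}\big\},\qquad\tau^2=\sigma^2+\frac1{4d},\qquad b=\frac1{16\tau\sqrt{T\ell}}.$$
Then $d\ge m$. Use $d$ of the payload coordinates and set the rest to zero. Take $Q=[-b,b]^d$, with $U$ uniform on $\{\pm b\}^d$.

Since $\sigma/\tau\le\min\{1,2\sigma\sqrt d\}$, we have $\sigma d/\tau\le2m$. Hence $w(Q)\le bd\le m/(8\sigma\sqrt{T\ell})$, which gives (6). Also $\|U\|\le bd/\sqrt m\le1/8$.

Draw the means independently from $N(0,I_d/(4d))$, and replace a mean by zero if its norm exceeds one. Some replacement occurs with probability at most $kTe^{-d/2}$, which is negligible. By (10), we may ignore replacements at a total cost of $o(1)$. The contexts are then i.i.d. centered Gaussians, with variance $\sigma^2$ on the key coordinates and $\tau^2$ on the $d$ payload coordinates. The best arm has expected reward at least $\kappa\tau b\sqrt d$ in each round.

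In the ideal instance, flip one coordinate $U_j$ and keep the rest of the parameter fixed. By (9), the two laws of the transcript have KL divergence
$$2b^2E\sum_t(z_j^t)^2\le8b^2\tau^2T\ell=1/32.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

Let $\bar U$ be the posterior mean of $U$ given $v$ and the past. Then $E|\bar U_j|/b$ is the total variation distance between the laws of these data given $U_j=b$ and given $U_j=-b$. By convexity this is at most $1/8$. So $E\bar U_j^2\le b^2/8$ and $E\|\bar U\|\le b\sqrt{d/8}$.

The new contexts are independent of $U$, $v$ and the past. The learner's expected reward in a round is therefore at most
$$E\max_i\langle x_i^t,(av,\bar U)\rangle\le\kappa\big(\sigma a\sqrt m+\tau b\sqrt{d/8}\big)\le\tfrac12\kappa\tau b\sqrt d,$$
where we used $\sigma a=16c_0\tau b\le0.08\,\tau b$.

The regret is thus at least $\frac12T\kappa\tau b\sqrt d-o(1)\ge c\sqrt{dT}$. This is (7).

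*Proof of (8).* Let
$$N_*=\min\Big\{p-m,\ \frac1{64\sigma^2\ell},\ \Big(\frac{mk}{\sigma\ell}\Big)^{2/3}\Big\}.$$
The hypotheses give $kw^2\le(kw^2/\sigma)^{2/3}\le\min\{p,\sigma^{-2}\}$. Hence $N_*\ge c(kw^2/\sigma)^{2/3}/\ell$, which exceeds $k$ for large $w$. It suffices to prove a regret bound of $c\sqrt{N_*T}$.

If $N_*<2m$, this follows from (7). Otherwise set
$$d=\lfloor N_*/k\rfloor,\qquad N=dk\ge N_*/2\ge m,\qquad b=\tfrac1{16}\sqrt{N/T}.$$
Use $d$ groups of $k$ payload coordinates. In each group independently, $U$ has one uniformly placed entry equal to $b$ and zeros elsewhere. Let $Q$ be the product over groups of $\ell_1$ balls of radius $b$.

By (9), $w(Q)\le bd\sqrt{2\ell}$. This satisfies (6) because $N^{3/2}\le mk/(\sigma\ell)$. Using also $\sqrt N\le1/\sigma$, we get
$$\|U\|^2=\frac{N^2}{256kT}\le\frac m{256\sigma^2T}\le\frac14.$$

In each round the adversary picks a uniformly random group and uses its $k$ coordinate vectors as the means. The best arm has expected reward at least $b$.

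In the ideal instance, fix a group, and fix the parameter outside it. Let $P_i$ be the law of the transcript when the group's nonzero entry is in position $i$. Let $P_0$ be the law when the group is zero. Let $n_i$ count the rounds in which this group is shown and arm $i$ is played. By (9),
$$\mathrm{KL}(P_0\|P_i)\le b^2\big(E_0n_i+4\sigma^2T\ell\big).$$
Since $\sum_iE_0n_i=T/d$, the average over $i$ is at most $(1+4N\sigma^2\ell)/256\le1/128$. The average total variation distance is then at most $1/16$. So whenever this group is shown, the learner picks the arm of its nonzero entry with probability at most $1/k+1/16\le9/16$.

By (9), the perturbations add at most
$$\sigma\sqrt{2\ell}\,\big(a\sqrt m+b\sqrt d\big)\le c_0\sqrt{2m/T}+b\sqrt{N\sigma^2\ell}\le\frac b8+\frac b8$$
to the learner's expected reward in a round. That reward is therefore at most $13b/16$. The regret is at least $3bT/16-o(1)\ge c\sqrt{N_*T}$. ∎

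**Proof of Corollary 2.** The lower bound is (7). Under the stated conditions, the term $p$ in Theorem 1 is absent or dominated.

For the $\sqrt p$ branch, use rule (1) with the predictions of the Vovk–Azoury–Warmuth forecaster, as in [3]. The noise is centered, so $\mathcal E$ equals the forecaster's expected square loss regret against $\theta^*$, which is $\tilde O(p)$. Lemma 1 with $\gamma=\sqrt{kT/p}$ gives regret $\tilde O(\sqrt{kpT})$. Run whichever of the two algorithms has the smaller bound. ∎
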